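# Equivariant Kolmogorov–Arnold Superposition Theorem: Hilbert's Thirteenth Problem with Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kolmogorov–Arnold theorem builds every continuous multivariate function from addition and continuous functions of one variable. We ask whether this remains true when every building block must respect the symmetry of the target. For $O(n)$ it does. Every continuous equivariant map of $m$ vectors is, on compact sets, an exact superposition of vector addition and equivariant maps of one vector, with no nondegeneracy assumption. The inner maps can be fixed in advance, and the least number of outer functions is $\Theta(m\min(m,n)^2)$. For every compact matrix group, we show that a continuous map is an exact superposition as soon as it can be interpolated by superpositions at every two points. This gives a geometric criterion for the number of variables that the building blocks need: one for finite groups, and $n-1$ for $SO(n)$. For the Lorentz group $O(1,n)$, $n\ge2$, the number is exactly $n+1$, and fewer variables fail even for approximation.

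## 1 Introduction

Kolmogorov–Arnold Networks (KANs) [1] rest on the solution of the continuous form of Hilbert's thirteenth problem. Hilbert expected some functions to be irreducibly multivariate. Arnold and Kolmogorov [2, 3] showed that addition and univariate functions generate all continuous functions on a cube.

Physical models carry symmetries, and an equivariant network enforces them in every layer. Alesiani, Maruyama, Christiansen and Zaverkin [4] brought the superposition theorem to this setting, considering $O(n)$, $O(1,n)$, permutations and $GL(n)$. They apply the classical theorem to scalar products. Following Villar et al. [5], they obtain vector outputs in the form

$$F(x_1,\dots,x_m)=\sum_{i=1}^m c_i\big((\langle x_j,x_l\rangle)_{j,l}\big)\,x_i .\tag{1}$$

This does not settle the equivariant form of Hilbert's question. Scalar products and scalar–vector multiplication are multivariate operations. Moreover, (1) with continuous coefficients misses maps as simple as $x/\sqrt{|x|}$. The equivariant theorem of [4] excludes such degenerations by a spanning hypothesis.

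We study the question itself: *are there continuous equivariant maps that cannot be composed from equivariant maps of fewer vectors?* We contribute:

- an exact theorem for $O(n)$ in which addition is the only multivariate operation, with the optimal order for the number of outer functions (Theorem 4.1);
- a characterization of exact superpositions for all compact matrix groups (Theorems 4.2 and 4.3);
- the exact answer for the Lorentz group, which also shows that (1) with continuous coefficients is not a universal approximator there (Theorem 4.5).

Table 1 summarizes the answers. Complete proofs are in the supplementary material.

## 2 Related Works

**Equivariant architectures.** Nonlinearities that act on the norm of a feature appear in tensor field networks [6] and radial networks [7]. Equivariant universal approximation is studied in [8, 9], and approximation rates in [10]. In those results the network grows with the required accuracy. Villar et al. [5] obtain (1) pointwise, with coefficients that need not be continuous. Our representations are exact and use only continuous equivariant operations.

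**KANs with symmetry.** The closest work is [4]. EKAN [11] and FS-KAN [12] design KAN layers for matrix groups and for permutations. To our knowledge, the number of variables needed for exact equivariant superposition has not been determined before.

**Theory of superpositions.** Ostrand [13] proved that $2D+1$ outer functions suffice on a $D$-dimensional compact metric space, and Sternfeld [14] proved this optimal for $D\ge2$. We borrow Ostrand's covers, Kahane's use of Baire category [15], and the clipping iteration behind Kashin representations [16]. Our use of Wronskians is familiar from subspace designs [17]. Two-point criteria occur in the lattice form of the Stone–Weierstrass theorem and in the Baker–Pixley theorem [18]. They give approximation and finite interpolation, respectively, whereas ours gives equality on a compact set.

## 3 Background

**Gates and superpositions.** Let a matrix group $G$ act on a finite-dimensional real vector space $V$. Write $\mathcal E_k$ for the continuous maps $\Gamma:V^k\to V$ satisfying

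$$\Gamma(gv_1,\dots,gv_k)=g\,\Gamma(v_1,\dots,v_k),\qquad g\in G.$$

We call them *gates of arity $k$*. A *$k$-superposition* is a map obtained from the inputs $x_1,\dots,x_m$ by finitely many additions and gates of arity at most $k$. These maps form a vector space. Size counts gates and binary additions, and depth counts nested gates.

The *arity* $\operatorname{ar}(G)$ is the least $k\ge1$ such that, for every $m$, each $F\in\mathcal E_m$ agrees on each compact set with some $k$-superposition.

**Radial maps.** The unary gates of $O(n)$ are the maps

$$\hat\psi(v)=\psi(|v|)\frac{v}{|v|},\qquad \hat\psi(0)=0,$$

where $\psi:[0,\infty)\to\mathbb R$ is continuous and $\psi(0)=0$. Each is specified by one univariate function. We call the $1$-superpositions of $O(n)$ *radial superpositions*.

**Notation.** We view a tuple $x$ as a matrix with columns $x_i$ and Frobenius norm $|x|$. Its Gram matrix is $Q=Q(x)$, and $P_Q$ is the orthogonal projection onto $\operatorname{range}Q\subset\mathbb R^m$. For $O(n)$, the Gram matrix determines the orbit. The orbits of rank $r$ form a manifold of dimension

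$$D_r=mr-\binom r2 .$$

We write $G_w$ and $G_W$ for the pointwise stabilizers of a tuple and a subspace, and $V^H$ for the space fixed by a subgroup $H$.

**Table 1.** Number of variables needed for exact equivariant superposition.

| Group | Space | Arity |
|---|---|---|
| Trivial (Kolmogorov [3]) | $\mathbb R$ | $1$ |
| $O(n)$ | $\mathbb R^n$ | $1$ |
| Any finite group, including $S_n$ | any representation | $1$ |
| $SO(n)$, $n\ge2$ | $\mathbb R^n$ | $n-1$ |
| Any compact group | $\mathbb R^n$, $n\ge2$ | at most $n-1$ |
| $O(1,n)$, $n\ge2$ | $\mathbb R^{1,n}$ | $n+1$ |

## 4 Equivariant Kolmogorov Superposition Theorem

**Theorem 4.1 ($O(n)$ equivariance).** *Let $X$ be a closed ball of positive radius centered at $0$ in $(\mathbb R^n)^m$. Put $d=\min(m,n)$ and*

$$\Sigma=\sum_{r=1}^dD_r=\Theta(md^2).$$

*There are $N\le C\Sigma$ radial superpositions $\Phi_1,\dots,\Phi_N$, where $C$ is an absolute constant, such that every continuous $O(n)$-equivariant $F:X\to\mathbb R^n$ has the form*

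$$F(x)=\sum_{q=1}^N\hat\psi_q\big(\Phi_q(x)\big).\tag{2}$$

*The $\Phi_q$ have constant depth and size polynomial in $m$, uniformly in $n$. Conversely, any continuous equivariant maps $\Phi_1,\dots,\Phi_N$ that represent every such $F$ as in (2) satisfy $N\ge\Sigma$.*

The idea is to run Kolmogorov's formula along a moving direction, storing each number as the length of a vector. Directions disappear when the rank of $x$ drops, and this forces new outer functions at every rank. For comparison, scalar invariants need only $2D_d+1$ terms by Ostrand's theorem.

Now let $G$ be any closed subgroup of $O(n)$, acting on $V=\mathbb R^n$. After a choice of inner product, this covers all finite-dimensional representations of compact groups.

**Theorem 4.2 (two-point criterion).** *For $k\ge1$ and compact $X\subset V^m$, there are $k$-superpositions $\Phi_1,\dots,\Phi_N$ such that the following are equivalent for every continuous $F:X\to V$:*

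1. *For all $x,x'\in X$, some $k$-superposition agrees with $F$ at $x$ and $x'$.*
2. *$F$ is a uniform limit of $k$-superpositions on $X$.*
3. *$F$ is a $k$-superposition on $X$.*
4. *$F$ has the form (2).*

The criterion turns arity into a question about stabilizers. Call a subspace $W$ *$k$-closed* if $V^{G_w}\subset W$ for all $w\in W^k$. Call a linear isometry $T:W\to V$ on such a subspace *$k$-local* if, for each $w\in W^k$, it agrees on $V^{G_w}$ with an element of $G$.

**Theorem 4.3 (compact groups).** *We have $\operatorname{ar}(G)\le k$ if and only if, for every $k$-closed $W$,*

- *$W=V^{G_W}$, and*
- *every $k$-local isometry on $W$ is the restriction of an element of $G$.*

**Corollary 4.4.** *Finite groups have arity $1$. For $n\ge2$, every closed $G\subset O(n)$ has arity at most $n-1$, and $SO(n)$ attains this bound.*

Changing one sign in the Euclidean metric changes the answer.

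**Theorem 4.5 ($O(1,n)$ equivariance).** *For $n\ge2$, $\operatorname{ar}(O(1,n))=n+1$. Moreover, there are a gate of arity $n+1$ and a set of three inputs on which it is not a limit of $n$-superpositions. On the same set it is not a limit of maps (1) with continuous coefficients, or of differentiable equivariant maps on $V^{n+1}$.*

**Translations and $GL(n)$.** Theorem 4.1 extends to translation-invariant maps by using the differences $x_i-x_1$ as inputs. For $GL(n)$, $n\ge2$, the question is trivial. By continuity, $F(gx)=gF(x)$ also holds for singular $g$. Rank-one matrices then give $\xi^TF(x)=f(\xi^Tx)$ for a single function $f$. The left side is linear in $\xi$, so $f$ and $F$ are linear.

## 5 Equivariant Kolmogorov Superposition Networks

Theorem 4.1 describes a KAN whose nodes hold vectors. Each edge applies a radial map, and each node adds its inputs. The network is equivariant for every choice of edge functions, and only the last layer depends on the target.

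No multiplication unit is needed. Put $C_3(v)=|v|^2v$, a radial map, and

$$L_vu=\tfrac12\big(C_3(v+u)-C_3(v-u)\big)-C_3(u)=|v|^2u+2\langle u,v\rangle v .$$

Then $L_vL_vu=|v|^4u+8|v|^2\langle u,v\rangle v$, and therefore

$$3|v|^4u=4L_{|v|v}\,u-L_vL_vu .\tag{3}$$

Replacing $v$ by $|v|^{-3/4}v$ shows that $(u,v)\mapsto|v|u$ is a radial superposition of constant size.

## 6 Conclusions

Whether equivariant maps can be irreducibly multivariate depends on the group. In three-dimensional space, gates of one vector suffice for $O(3)$, while $SO(3)$ needs two. In space-time, $O(1,3)$ needs four.

These are representation theorems. The univariate functions are only continuous, and we make no claim about training. The Lorentz obstruction uses spacelike inputs, so it does not rule out approximation on restricted data such as massive momenta.

# Supplementary Material

## A Proofs of the main theorems

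We use four classical results.

**(KST)** [3, 15] On a cube $[0,b]^P$ there are continuous nondecreasing $\phi_{qp}$, with $\phi_{qp}(0)=0$, such that every continuous function equals $\sum_{q=1}^{2P+1}\psi_q(\sum_p\phi_{qp}(z_p))$ for some bounded continuous $\psi_q$. By translation and Tietze's theorem, such representations exist on every compact subset of $\mathbb R^P$.

**(Covers)** [13] Let $Y$ be compact metric with $\dim Y\le D<M$, and let $\varepsilon>0$. There are $M$ finite families, each consisting of disjoint closed sets of diameter less than $\varepsilon$, such that every point is covered by at least $M-D$ families.

**(Fibers)** [19] A continuous map from a $D$-dimensional cube to $\mathbb R^b$, $b<D$, has an infinite fiber.

**(Extension)** For closed $G\subset O(n)$, a continuous equivariant map on a compact invariant subset of $V^m$ extends to a member of $\mathcal E_m$ with the same supremum norm. To see this, extend by Tietze's theorem, retract the values to a ball, and average over $G$. In particular, the values of gates at a tuple $w$ fill $V^{G_w}$, and values on finitely many distinct orbits can be prescribed independently. For $O(n)$, $V^{G_w}=\operatorname{span}w$.

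### A.1 $O(n)$ equivariance

Let $X$ be the ball of Theorem 4.1 and $Y=Q(X)$. Subscripts $r$, $\le r$ and $<r$ restrict the rank. Continuous invariant functions on $X$ are the same as continuous functions on $Y$. We interpret $u/|u|$ as $0$ where $u=0$.

**Lemma A.1 (KST along a direction).** *Let $u$ be a radial superposition on $X$, and let $c$ be a continuous invariant function that vanishes wherever $u$ does. Then $c\,u/|u|$ is a radial superposition on $X$, with $O(m^4)$ additional size and $O(1)$ additional depth.*

*Proof.* Let $N_1=1$, and let $N_2,\dots,N_P$ list the numbers $|x_i+x_j|$, $i\le j$. They determine $Q$. By (3), every $N_pu$ is a radial superposition.

Put $z_p=N_p|u|$. If $z(x)=z(x')$, then either $u$ vanishes at both points or $Q(x)=Q(x')$. By compactness, $c=f(z)$ for a continuous $f$ on $z(X)$, with $f(0)=0$.

Extend $f$ to a cube $[0,b]^P$ and apply (KST). Since $\sum_q\psi_q(0)=0$, we may subtract constants to make every $\psi_q(0)=0$. All the vectors $\hat\phi_{qp}(N_pu)$ are nonnegative multiples of $u$, so their lengths add. Thus

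$$c\,\frac u{|u|}=\sum_q\hat\psi_q\Big(\sum_p\hat\phi_{qp}(N_pu)\Big).\qquad\square$$

Taking $u=x_i$ and $c=c_i|x_i|$ shows that every map (1) with continuous coefficients is a radial superposition on $X$.

**Proposition A.2.** *Every continuous equivariant $F:X\to\mathbb R^n$ is a radial superposition of constant depth and size $O(m^8)$.*

*Proof.* For $t=1,\dots,m^2$ and $j\le d$, let $y_{t,j}$ be the $(j-1)$st derivative at $t$ of the polynomial $s\mapsto\sum_is^{i-1}x_i$. Let $\Delta_{t,j}$ be the Gram determinant of $y_{t,1},\dots,y_{t,j}$.

If $x$ has rank $r$, the coordinates of this polynomial in a basis of $\operatorname{span}x$ are linearly independent. Their Wronskian is nonzero and has degree less than $m^2$. Hence $\sum_t\Delta_{t,r}(x)>0$.

Define $u_{t,j}$ by replacing the last row of the determinant $\Delta_{t,j}$ with $(y_{t,1},\dots,y_{t,j})$ and expanding. This vector has the form (1) with polynomial coefficients. It vanishes exactly where $\Delta_{t,j}=0$. Elsewhere, $e_{t,j}=u_{t,j}/|u_{t,j}|$ is the $j$th Gram–Schmidt vector.

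Suppose $F$ vanishes on $X_{<r}$, as it does for $r=1$. On $X_{\le r}$ put

$$c_{t,j}=\frac{\Delta_{t,r}}{\sum_{t'}\Delta_{t',r}}\langle F,e_{t,j}\rangle,\qquad j\le r,$$

with value zero where $\Delta_{t,r}=0$. These functions are invariant and continuous, using $|c_{t,j}|\le|F|$ at points of lower rank. Since $F(x)\in\operatorname{span}x$, we have $F=\sum c_{t,j}e_{t,j}$ on $X_{\le r}$.

Extend $c_{t,j}$ by zero to $\{u_{t,j}=0\}$, and then by Tietze's theorem on $Y$. The difference $F-\sum c_{t,j}e_{t,j}$ is continuous, equivariant and zero on $X_{\le r}$.

After $d$ steps, collecting coefficients expresses $F$ as a sum of at most $m^3$ terms of the kind in Lemma A.1. Each $u_{t,j}$ has size $O(m^5)$ and constant depth. $\square$

### A.2 The number of outer functions

**Lemma A.3.** *Let $K$ be compact metric with $\dim K\le D<M$, and let $U_1,\dots,U_M$ be proper open subsets. There are continuous $\rho_q\ge0$ with $\{\rho_q>0\}=U_q$ and the following property. Given $\eta>0$ and continuous $a_q:K\to[-1,1]$ vanishing off $U_q$, there are continuous $\psi_q:[0,\infty)\to[-1,1]$ with $\psi_q(0)=0$ such that, at each point,*

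$$|\psi_q(\rho_q)-a_q|\le\eta\quad\text{for all but at most }D\text{ indices }q .$$

*Proof.* Put $d_q=\operatorname{dist}(\cdot,K\setminus U_q)$ and $\rho_q=d_q\exp\phi_q$, where $\phi\in C(K)^M$. Let $\mathcal O_\varepsilon$ consist of those $\phi$ for which there are families $\mathcal C_q$ as in (Covers) such that each $\rho_q$ has pairwise disjoint images on the sets

$$C'=C\cap\{d_q\ge\varepsilon\},\qquad C\in\mathcal C_q .$$

The set $\mathcal O_\varepsilon$ is open. It is also dense: for sufficiently fine families, a small perturbation makes $\log\rho_q$ take distinct constant values on the sets $C'$. By Baire's theorem, fix $\phi\in\bigcap_j\mathcal O_{1/j}$.

Put $\tilde a_q=\operatorname{sign}(a_q)(|a_q|-\eta/2)_+$. For some $\tau>0$, each $\tilde a_q$ vanishes on $\{\rho_q\le2\tau\}$. Choose $\varepsilon=1/j$ so small that $d_q<\varepsilon$ implies $\rho_q\le\tau$. Require also that, on sets of diameter less than $\varepsilon$, the functions $\rho_q$ and $\tilde a_q$ vary by less than $\tau$ and $\eta/2$, respectively.

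Set $\psi_q=0$ on $[0,\tau]$. On each nonempty $\rho_q(C')$, set $\psi_q$ equal to one value of $\tilde a_q$ on $C'$. These definitions agree where they overlap. Extend $\psi_q$ continuously with values in $[-1,1]$. The estimate holds at every point covered by $\mathcal C_q$. $\square$

**Proof of Theorem 4.1, upper bound.** Fix $r\le d$ and let $M=CD_r$ for a large absolute integer $C$. Note that $D_r\ge m$.

*Step 1: directions.* There are $b_1,\dots,b_M\in\mathbb R^m$ such that every unit vector $\theta$ satisfies

$$\sum_q\langle b_q,\theta\rangle^2\le9M,\qquad \#\{q:|\langle b_q,\theta\rangle|\le\tfrac1{10}\}\le M/10 .\tag{4}$$

Independent standard Gaussian vectors work with positive probability. Indeed, their matrix has expected operator norm at most $\sqrt M+\sqrt m$. Their empirical measure has expected uniform deviation $O(\sqrt{m/M})$ over half-spaces [20, Chapters 7–8]. Each slab in (4) has Gaussian measure less than $0.08$.

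Let $Q\in Y_r$, and apply (4) to an orthonormal basis of $\operatorname{range}Q$. At most $M/5$ indices have $|P_Qb_q|^2<r/200$, and at most $M/10$ have $|P_Qb_q|^2>100r$. Define

$$U_q=\{Q\in Y_r:|P_Qb_q|^2>r/400\},\qquad e_q=P_Qb_q/|P_Qb_q|\ \text{ on }U_q,$$

with $e_q=0$ elsewhere. For each unit $\theta\in\operatorname{range}Q$, at least $M/2$ indices satisfy

$$|P_Qb_q|^2\ge r/200,\qquad \sqrt r\,|\langle e_q,\theta\rangle|\ge1/100 .\tag{5}$$

Also $\sum_q\langle e_q,\theta\rangle^2\le3600M/r$. Hence, for $\alpha\in\mathbb R^M$,

$$\Big|\frac{\sqrt r}M\sum_q\alpha_qe_q\Big|\le\frac{60|\alpha|}{\sqrt M}.\tag{6}$$

*Step 2: iteration.* Take $\rho_q$ from Lemma A.3 on $K=Y_{\le r}$. Let $\mathcal B$ be the Banach space of continuous $f:Y_{\le r}\to\mathbb R^m$ that vanish on $Y_{<r}$ and satisfy $f(Q)\in\operatorname{range}Q$. We claim that every $f\in\mathcal B$ has the form

$$f=\sum_q\psi_q(\rho_q)e_q,\qquad\psi_q(0)=0 .\tag{7}$$

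Assume $\|f\|\le1$. Choose continuous $\kappa_q:Y_r\to[0,1]$ that vanish off $U_q$ and equal $1$ where $|P_Qb_q|^2\ge r/200$. Put $a_q=\kappa_q\operatorname{clip}(\sqrt r\langle f,e_q\rangle)$, where clip truncates to $[-1,1]$. These functions extend continuously by zero to $Y_{<r}$. Apply Lemma A.3 to them and set

$$g=\frac{\sqrt r}M\sum_q\psi_q(\rho_q)e_q\in\mathcal B,\qquad g_0=\frac{\sqrt r}M\sum_qa_qe_q .$$

By (5), $2\langle f,g_0\rangle\ge10^{-4}|f|^2$. By (6), $|g|\le60$ and

$$|g-g_0|\le60\big(\eta+2\sqrt{D_r/M}\big)\le10^{-5}$$

for small $\eta$ and large $C$. With $\gamma=10^{-8}$, we obtain

$$|f-\gamma g|^2\le(1-10^{-4}\gamma)|f|^2+2\cdot10^{-5}\gamma+3600\gamma^2\le1-10^{-13}.$$

Rescale the residual and repeat. The outer functions form uniformly convergent series, which proves (7).

*Step 3: assembling the ranks.* For $x\in X_r$, write the polar decomposition as $x=J_xQ^{1/2}$. The partial isometry $J_x$ is continuous and equivariant on $X_r$. The formula $F(x)=J_xf(Q)$ identifies $\mathcal B$ with the continuous equivariant maps on $X_{\le r}$ that vanish on $X_{<r}$.

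Under this identification, (7) reads $F=\sum_q\hat\psi_q(\Phi_{r,q})$, where $\Phi_{r,q}=\rho_qJ_xe_q$. Extend $\Phi_{r,q}$ to $X$ by (Extension). It is a radial superposition by Proposition A.2. Given any $F$, subtract these representations successively for $r=1,\dots,d$. This proves (2) with $C\Sigma$ terms. $\square$

**Proof of Theorem 4.1, lower bound.** By the open mapping theorem, the outer functions can be chosen with $\|\psi_q\|\le L\|F\|$ for some constant $L$. Put $A(x)=\{q:\Phi_q(x)\ne0\}$. Given an interior point $x^0$ of rank $r-1<d$, we find an interior point $x$ of rank $r$ with

$$|A(x)|\ge|A(x^0)|+D_r .$$

Starting from $x^0=0$ then gives $N\ge\Sigma$.

Choose $r-1$ columns $x^0_S$ that span $\operatorname{span}x^0$. For nearby $x$ of rank $r$, let $\nu(x)$ be a unit vector in $\operatorname{span}x$ orthogonal to the columns $x_S$. Since $\Phi_q(x^0)\in\operatorname{span}x^0_S$, we have $\langle\Phi_q(x),\nu(x)\rangle\to0$ as $x\to x^0$. In a small open neighborhood, therefore, $A(x)\supset A(x^0)$ and

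$$L\sum_{q\in A(x^0)}\frac{|\langle\Phi_q(x),\nu(x)\rangle|}{|\Phi_q(x)|}<\frac12 .\tag{8}$$

Choose $x$ of rank $r$ in this neighborhood with $|A(x)|$ maximal. Then $A$ is constant near $x$ in $X_r$. Suppose that $B=A(x)\setminus A(x^0)$ has fewer than $D_r$ elements. By (Fibers), there are $N+1$ nearby points $x^j\in X_r$, in distinct orbits, at which $(|\Phi_q|)_{q\in B}$ takes the same value.

Consider the vector $(\langle F(x^j),\nu(x^j)\rangle)_j$ for $\|F\|\le1$. The terms indexed by $B$ contribute an element of a fixed proper subspace of $\mathbb R^{N+1}$. By (8), the other terms contribute less than $1/2$ to each coordinate. Take $\lambda\ne0$ orthogonal to that subspace. By (Extension), we can prescribe $F(x^j)=\operatorname{sign}(\lambda_j)\nu(x^j)$. Pairing with $\lambda$ gives $\|\lambda\|_1\le\frac12\|\lambda\|_1$, a contradiction. $\square$

### A.3 Compact groups

**Proof of Theorem 4.2.** For $x,x'\in V^m$, define the subspace

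$$R(x,x')=\{(u(x),u(x')):u\text{ is a }k\text{-superposition}\}\subset V\oplus V .$$

It is closed, so $4\Rightarrow3\Rightarrow2\Rightarrow1$.

By Weierstrass approximation and averaging, every gate is a locally uniform limit of polynomial gates. Hence polynomial $k$-superpositions already span $R(x,x')$. As $u$ ranges over them, the polynomials

$$\langle u(x),y\rangle+\langle u(x'),y'\rangle$$

generate an ideal of $\mathbb R[x,x',y,y']$. By Hilbert's basis theorem, it is generated by those coming from finitely many superpositions $v_1,\dots,v_s$. Taking orthogonal complements shows that the pairs $(v_i(x),v_i(x'))$ span $R(x,x')$ for all $x,x'$.

Assume condition 1 and write $v=(v_1,\dots,v_s)$. On the compact set $O(n)\,v(X)$, define

$$\tilde F(Tv(x))=TF(x),\qquad T\in O(n).$$

This is well defined, because $F(x)$ and $F(x')$ are the same linear combination of the $v_i(x)$ and the $v_i(x')$. It is $O(n)$-equivariant, and continuous by compactness. Extend it to a ball and apply Theorem 4.1. Composing with $v$ gives condition 4, with inner maps independent of $F$. $\square$

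**Proof of Theorem 4.3.** By (Extension), $W$ is $k$-closed exactly when all gates of arity $k$ preserve it.

Likewise, an isometry $T$ is $k$-local exactly when it commutes with those gates. One direction is immediate. For the other, if $Tw\notin Gw$, some gate is nonzero at $w$ and zero at $Tw$, which contradicts commutation. Thus $Tw=gw$ for some $g\in G$, and $T\Gamma(w)=g\Gamma(w)$ for every gate $\Gamma$.

Suppose $\operatorname{ar}(G)\le k$, and let $x$ be a tuple spanning a $k$-closed $W$. Every equivariant $F$ then satisfies $F(x)\in W$, so $W=V^{G_W}$. If $T$ is $k$-local, every such $F$ also satisfies $F(Tx)=TF(x)$. The preceding argument gives $Tx\in Gx$.

Conversely, assume the two conditions, and take $F\in\mathcal E_m$ and two inputs $x,x'$. The projections $W,W'$ of $R=R(x,x')$ are $k$-closed and contain the respective inputs. The first condition gives $F(x)\in W$ and $F(x')\in W'$. There are two cases.

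- Some $(v,v')\in R$ has $|v|\ne|v'|$. By (3), $(u,u')\in R$ implies $(|v|u,|v'|u')\in R$. Hence $R=W\oplus W'$.
- Otherwise $R$ is the graph of an isometry that commutes with the gates. By the second condition, this isometry is the restriction of some $g\in G$. Then $x'=gx$ and $F(x')=gF(x)$.

In both cases $(F(x),F(x'))\in R$, and Theorem 4.2 applies. $\square$

**Proof of Corollary 4.4.** A real vector space is not a finite union of proper subspaces. If $G$ is finite, each subspace $W$ therefore contains a vector $w$ with $G_w=G_W$. For the same reason, a linear map with $Tw\in Gw$ for all $w\in W$ agrees with a single group element. Both conditions hold with $k=1$.

For general $G$, take $k=n-1$. A proper subspace is spanned by a $k$-tuple, so only $W=V$ needs attention. Suppose $T\notin G$ is $k$-local on $V$. On each hyperplane $H$ it agrees with an element of $G$, which must be $Ts_H$, where $s_H$ is the reflection in $H$. Thus $G$ contains all products of two reflections, and $G=SO(n)$. A tuple spanning $H$ then has trivial stabilizer, so locality gives $T\in G$, a contradiction.

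Finally, for $SO(n)$ and $k\le n-2$, we have $V^{G_w}=\operatorname{span}w$ for every $k$-tuple. A hyperplane is thus $k$-closed. Its pointwise stabilizer is trivial, so it violates the first condition. $\square$

### A.4 $O(1,n)$ equivariance: the obstruction

From now on, $\langle\cdot,\cdot\rangle$ has signature $(-,+,\dots,+)$, while $|\cdot|$ remains the Euclidean norm of the coordinates. We use Witt's theorem: an injective linear map from a subspace into $V$ that preserves the form extends to an element of $G=O(1,n)$.

Write $V=E\oplus\mathbb R\ell\oplus\mathbb R\ell'$, where $\ell,\ell'$ are null, $\langle\ell,\ell'\rangle=1$, and $E\cong\mathbb R^{n-1}$ is their orthogonal complement. For $e\in E^m$ and $t\in\mathbb R^m$, write $e+t\ell=(e_i+t_i\ell)_i$.

**Lemma A.4.** *Let $F\in\mathcal E_m$. Then $F(e)\in E$, and*

$$F(e+t\ell)=F(e)+f(Q(e),t)\,\ell$$

*for a continuous function $f$ with the following properties:*

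1. *$f(Q,st)=sf(Q,t)$ for all real $s$.*
2. *$f(Q(e),t+\langle b,e\rangle)=f(Q(e),t)+\langle b,F(e)\rangle$ for $b\in E$.*
3. *$f(Q,\cdot)$ is linear if $\operatorname{rank}Q\le n-2$.*

*Proof.* For $s\ne0$, the map $B_s$ that fixes $E$ and sends $(\ell,\ell')$ to $(s\ell,s^{-1}\ell')$ belongs to $G$. Let $s\to0$ in $F(e+st\ell)=B_sF(e+t\ell)$. Continuity forces the $\ell'$ component to vanish and the $E$ component to equal $F(e)$. The same identity gives property 1.

The $\ell$ component is invariant under $O(E)$, so it is a continuous function of $(Q(e),t)$. Property 2 follows from the isometry $v+s\ell\mapsto v+(s+\langle b,v\rangle)\ell$ of $E\oplus\mathbb R\ell$.

For property 3, choose a unit $w\in E$ orthogonal to all $e_i$, and put $L=\operatorname{span}(w,\ell,\ell')$. For $z\in L^m$, we have $B_{1/\varepsilon}(e+\varepsilon z)\to e+\langle z,\ell'\rangle\ell$. Therefore

$$\lim_{\varepsilon\to0}\varepsilon^{-1}\langle F(e+\varepsilon z),v\rangle=f(Q(e),\langle z,v\rangle)$$

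for $v=\ell'$. Applying $O(L)$ gives the same identity for every nonzero null $v\in L$.

Choose nonzero null vectors with $v_1+v_2=v_3+v_4$ and $v_1,v_2,v_3$ independent, for example $(1,\pm1,0)$ and $(1,0,\pm1)$ in orthonormal coordinates. Choose $z$ whose products with $v_1,v_2,v_3$ are $t,t',0$. The expression under the limit is linear in $v$, so $f(Q,t)+f(Q,t')=f(Q,t+t')$. $\square$

We next construct a gate for which $f$ is nonlinear. For $y\in V^{n-1}$, let $\lambda$ be the least eigenvalue of $Q(y)$. If $\lambda>0$, then $y^\perp$ is a plane with two null lines. Decompose each vector as $a=a_0+a_++a_-$, along $\operatorname{span}y$ and these lines.

A *modulus* is a continuous $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Given a modulus $\omega$ and a bounded continuous $\phi:\mathbb R\to\mathbb R$, put $\xi=|\langle a,a\rangle|+|\langle y,a\rangle|$ and

$$\Gamma_{\omega,\phi}(y,a,b)=\omega(\lambda)\,(1-\xi/\lambda)_+\big[\phi(b_+/a_+)\,a_++\phi(b_-/a_-)\,a_-\big].\tag{9}$$

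The ratios are ratios of collinear vectors. A term with $a_\pm=0$ is zero, and $\Gamma_{\omega,\phi}=0$ when $\lambda\le0$.

**Lemma A.5.** *The map (9) is a gate of arity $n+1$.*

*Proof.* It does not depend on the labeling of the null lines. It is equivariant, and continuous where $\lambda\neq0$. Since $\omega(0)=0$, it suffices to bound $|a_\pm|$ when $|y|,|a|\le R$, $\lambda>0$ and $\xi\le\lambda$.

We have $a_0=yQ(y)^{-1}\langle y,a\rangle$. Hence $|a_0|\le R$ and $0\le\langle a_0,a_0\rangle\le\lambda$. It follows that $|a_++a_-|\le2R$ and $|\langle a_+,a_-\rangle|\le\lambda$.

The projection $\Pi$ onto $y^\perp$ along $\operatorname{span}y$ has operator norm at most $1+R^2/\lambda$, and

$$\langle a_+,a_-\rangle\,\Pi v=a_+\langle a_-,v\rangle+a_-\langle a_+,v\rangle .$$

The operator on the right has the norm of $a_+a_-^T+a_-a_+^T$, which is at least $|a_+||a_-|$. Thus $|a_+||a_-|\le\lambda+R^2\le2R^2$, and $|a_\pm|\le4R$. $\square$

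**Proof of Theorem 4.5, lower bound.** Call $F$ *null-linear* if $f(Q,\cdot)$ is always linear. Sums and compositions preserve this property.

Every gate of arity at most $n$ is null-linear. For rank at most $n-2$, this is property 3. For rank $n-1$, the space $\operatorname{range}Q=\{\langle b,e\rangle:b\in E\}$ has codimension at most one, so properties 1 and 2 suffice. Maps (1) are also null-linear. So are differentiable equivariant maps, by property 1.

Let $y$ be an orthonormal basis of $E$. A null-linear map is affine in $s$ on the inputs $(y,\ell,s\ell)$. The gate (9), with $\omega(\lambda)=\lambda$ and $\phi(s)=\min(s^2,1)$, takes the values $\ell,0,\ell$ at $s=-1,0,1$. It is therefore not a limit of null-linear maps on these inputs. $\square$

### A.5 $O(1,n)$ equivariance: the representation

After rescaling, it suffices to represent $F\in\mathcal E_m$ on $X=\{x:\|Q(x)\|_{\rm op}\le1\}$. Diagonalization shows that $Y=Q(X)$ is compact and that its points have uniformly bounded preimages. Subscripts on $Y$ again restrict the rank.

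We use an elementary fact about moduli. Suppose $c$ and $\sigma\ge0$ are continuous on a compact space and $c=0$ wherever $\sigma=0$. Then $|c|\le\omega(\sigma)$ for some modulus $\omega$. Applying this to $|c|^{1/2}$ gives

$$c=\omega(\sigma)\tilde c,\qquad\tilde c\text{ continuous and zero wherever }c\text{ is}.\tag{10}$$

**Lemma A.6 (multiplication).** *If $c\in C(Y)$ and $u$ is an $(n+1)$-superposition, then so is $c(Q)u$ on $X$.*

*Proof.* We may assume $c(0)=0$. Let $y_p$ list the vectors $x_i+x_j$, $i\le j$. The numbers $s_p=\langle y_p,y_p\rangle$ determine $Q$. Split $c$ into the continuous functions $c_p=c\,s_p^2/\sum_{p'}s_{p'}^2$.

Fix $p$. By (10) and (KST),

$$c_p=\omega(|s_p|)\sum_q\psi_q(\sigma_q),\qquad\sigma_q=\sum_{p'}\phi_{qp'}(s_{p'})\ge0 .$$

The binary gates $(v,a)\mapsto\phi(\langle v,v\rangle)a$ and addition produce $\sigma_qy_p$. Now apply the ternary gate

$$(a,w,u)\mapsto\omega(|\langle a,a\rangle|)\,\psi_q\big(|\langle w,w\rangle/\langle a,a\rangle|^{1/2}\big)\,u,$$

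defined as zero when $\langle a,a\rangle=0$, to $(y_p,\sigma_qy_p,u)$. Sum over $q$ and $p$. $\square$

The next lemma controls coefficients near degenerate Gram matrices. Let $B$ be the invertible Gram matrix of a tuple in $V^r$. Let $\mu_-$ be the absolute value of its negative eigenvalue, and let $\mu_+$ be its $n$th largest positive eigenvalue. Each is zero if that eigenvalue does not exist. Put

$$\mu=\max(\mu_-,\mu_+),\qquad W(B)=\big(I+\mu(B^2)^{-1/2}\big)^{1/2}.$$

This matrix depends continuously on $B$.

**Lemma A.7 (bounded frames).** *There is $C=C(n)$ such that:*

1. *$|yW(B)|\le C|y|$ whenever $Q(y)=B$.*
2. *If $\|B\|_{\rm op}\le1$ and $c\in\mathbb R^r$, some $y$ with $Q(y)=B$ satisfies $|y|\le C$ and $|c|\le C|yW(B)c|$.*

*Proof.* By an orthogonal change of columns, assume $B$ is diagonal with entries $\lambda_i$. The columns of $yW(B)$ are $(|\lambda_i|+\mu)^{1/2}v_i$, where $v_i=y_i/|\lambda_i|^{1/2}$.

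Complete the $v_i$ to a Lorentz-orthonormal basis, and relabel so that $v_0$ is timelike. Then $\sum_{i\ge1}v_iv_i^T-v_0v_0^T$ is the matrix of the metric. Taking traces gives

$$\sum_{i\ge1}|v_i|^2-|v_0|^2=n-1 .$$

If $\mu>0$, one of the two terms on the left is at most $|y|^2/\mu$. Since $\mu\le|y|^2$, every $|v_i|^2$ is at most $n|y|^2/\mu$. This proves part 1, which is trivial if $\mu=0$.

For part 2, start with the $v_i$ on the coordinate axes, and assign eigenvalue zero to unused axes. Choose $i$ with $|c_i|$ maximal. Some axis $j$ of the opposite sign has $|\lambda_j|\le\mu$. Apply the boost in the $(i,j)$ plane with hyperbolic cosine $\max(|\lambda_i|,\mu)^{-1/2}$. All columns of $y$ have length at most $\sqrt2$, and column $i$ of $yW(B)$ has length at least $1$. For one of the two signs of $y_i$, we get $|yW(B)c|\ge|c_i|$. $\square$

**Charts.** On $Y_r$, $r\ge1$, let $\chi_S$, indexed by sets $S$ of $r$ columns, be the partition of unity proportional to

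$$\big(|\det Q_S|-\tfrac14\max_{|S'|=r}|\det Q_{S'}|\big)_+ .$$

Here $Q_S$ is the principal submatrix. Where $\chi_S>0$, put $A=Q_S^{-1}Q_{S,\cdot}$, so that $Q=A^TQ_SA$. The identity $\det Q_{S'}=\det(A_{\cdot,S'})^2\det Q_S$ and Cramer's rule bound all entries of $A$ by $2$.

**Proof of Theorem 4.5, upper bound.** We subtract superpositions from $F$ until it vanishes on $X$. Coefficients defined on closed subsets of $Y$ are extended by Tietze's theorem and applied through Lemma A.6.

Let $Z\subset Y$ consist of the positive semidefinite matrices of rank at most $n-1$. By Witt's theorem, every $x$ with $Q(x)\in Z$ is equivalent to some $e+t\ell$. If $Q(x)\notin Z$, the form is nondegenerate on $\operatorname{span}x$.

*Step 1: the linear part over $Z$.* Let $\epsilon_i$ be the standard basis of $\mathbb R^m$. Subtract $\sum_if(Q,\epsilon_i)x_i$. By Lemma A.4, the new $f$ vanishes at rank at most $n-2$.

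For this new $f$, the functions $f(Q,P_Q\epsilon_i)$ are continuous on $Z$. Subtract $\sum_if(Q,P_Q\epsilon_i)x_i$ as well. Now $f(Q,\cdot)$ vanishes on $\operatorname{range}Q$. Property 2 shows that it is invariant under translation by $\operatorname{range}Q$, and that $F(e+t\ell)=f(Q,t)\ell$.

*Step 2: the nonlinear part over $Z$.* Fix a chart $S$ of rank $n-1$. The function $f_S=\chi_Sf$, extended by zero to lower ranks, is continuous on $Z\times\mathbb R^m$. Put

$$\delta(Q)=\max_{|t|\le1}|f_S(Q,t)|^{1/2},\qquad z_i=\delta(Q)\,(x_i-x_SA_{\cdot,i}).$$

Since $A$ is bounded where $\delta>0$, the coefficients of $z_i$ extend continuously by zero over $Z$. At $x=e+t\ell$ with $\delta>0$,

$$z_i=\delta\tau_i\ell,\qquad\tau=t-A^Tt_S,\qquad f_S(Q,t)=f_S(Q,\tau).$$

Choose a modulus with $\delta^{1/4}\le\omega(\lambda_{\min}(Q_S))$ on $Z$, and abbreviate the right side to $\bar\omega$.

Let $\eta_j$ be the partition of unity on $\mathbb R^m\setminus\{0\}$ proportional to $(|\tau_j|-\frac12\|\tau\|_\infty)_+$. Fix $j$. For $u\in\mathbb R^m$ with $u_j=1$, put

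$$h(Q,u)=\frac{\eta_j(u)f_S(Q,u)}{\bar\omega^2\delta}.$$

This function vanishes if some $|u_i|\ge2$. It is $O(\delta^{1/2})$, so it extends continuously by zero where $\delta=0$. By (KST) on $Z\times[-2,2]^{m-1}$,

$$h(Q,u)=\sum_q\psi_q\Big(c_q(Q)+\sum_{i\ne j}\phi_{qi}(u_i)\Big).$$

Continue each $\phi_{qi}$ by its endpoint values outside $[-2,2]$. The identity then holds for all $u$ with $u_j=1$. Form the superpositions

$$w_q=\bar\omega\,c_q(Q)z_j+\sum_{i\ne j}\Gamma_{\omega,\phi_{qi}}(x_S,z_j,z_i),\qquad H_{S,j}=\sum_q\Gamma_{\omega,\psi_q}(x_S,\bar\omega z_j,w_q).$$

Evaluate them at $e+t\ell$. If $z_j=0$, then $H_{S,j}=0$. Otherwise $\ell$ spans a null line of $x_S^\perp$ and $\xi=0$ in (9), so

$$H_{S,j}=\bar\omega^2h(Q,\tau/\tau_j)\,z_j=\eta_j(\tau)f_S(Q,\tau)\,\ell .$$

After subtracting $\sum_{S,j}H_{S,j}$, the map $F$ vanishes over $Z$.

*Step 3: the remaining ranks.* Suppose $F$ vanishes over $Z\cup Y_{<r}$, as it now does for $r=1$. Take $Q\in Y_r\setminus Z$ and a chart with $\chi_S(Q)>0$. The tuples with Gram matrix $Q$ form one orbit and satisfy $x=x_SA$. Negating the orthogonal complement of their span shows that $F(x)\in\operatorname{span}x$. Hence

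$$F(x)=x_SW(Q_S)\,c(Q)$$

for a unique $c(Q)\in\mathbb R^r$. This coefficient is continuous in $x$, and therefore in $Q$, since preimages can be chosen in a fixed compact set.

Apply Lemma A.7(2) with $B=Q_S$, and put $x=yA$. For a constant $C'=C'(m,n)$, this gives

$$|c(Q)|\le C\max\{|F(x)|:Q(x)=Q,\ |x|\le C'\}.$$

By compactness, the right side is bounded and tends to zero as $Q$ approaches $Z\cup Y_{<r}$. Thus $\chi_Sc$ extends by zero to a continuous function on $Z\cup Y_{\le r}$, vanishing wherever $\det Q_S=0$. By (10), write

$$\chi_Sc=\omega(|\det Q_S|)\,\tilde c .$$

By Lemma A.7(1), the columns of

$$y\longmapsto\omega(|\det Q(y)|)\,yW(Q(y)),$$

extended by zero where $\det Q(y)=0$, are gates of arity $r\le n+1$. Evaluate them at $x_S$, multiply by the entries of $\tilde c(Q)$, and sum over columns and charts. The result agrees with $F$ over $Z\cup Y_{\le r}$. Subtract it and pass to the next rank. After $r=n+1$, the remainder vanishes on $X$. $\square$
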